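\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\def\RR{{\mathbb R}}
\def\PP{{\mathbb P}}
\def\EE{{\mathbb E}}
\def\DD{{\mathcal D}}
\def\YY{{\mathcal Y}}
\def\one{{\mathbf 1}}
\DeclareMathOperator{\fix}{Fix}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[Exact worst case of stochastic Krasnoselskii--Mann iterations]
{Stochastic Krasnoselskii--Mann iterations in general norms: Exact worst case and asymptotically optimal stepsizes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the worst-case expected residual of the stochastic Krasnoselskii--Mann iteration for nonexpansive maps. The worst case is over all dimensions, all norms dominated by the Euclidean norm, and all martingale difference noises of variance at most $\theta^2$ per sample. The map has either a fixed point within distance $\kappa/2$ of the initial point, or its whole range within distance $\kappa$. For any stepsizes and batch sizes, this worst case is the value of a finite recursion of optimal transport problems. With a budget of $N$ samples its infimum is asymptotic to
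$9\pi^{-3/2}(\kappa^2\theta/4)^{1/3}N^{-1/6}$,
and this is achieved by single samples and stepsizes proportional to the square root of the remaining budget. For each $N$, one high-dimensional example with i.i.d.\ noise realizes the lower bound for all schedules at once. Hence neither minibatches nor adaptive stepsizes can improve even the leading constant. We also obtain exact asymptotics for stepsizes $(k+1)^{-a}$: for $0<a\le1$ under the first condition on the map, and for $0<a<\frac23$ under the second.
\end{abstract}

\maketitle

\section{Introduction}

Let $T:\RR^d\to\RR^d$ be nonexpansive for a norm $\|\cdot\|$, and suppose that its values are available only through unbiased samples. A \emph{schedule} is a finite list $\Lambda=(\alpha_k,b_k)_{k=1}^n$ of stepsizes $\alpha_k\in(0,1]$ and integer batch sizes $b_k\geq1$. Its cost is $|\Lambda|=\sum_kb_k$. Given $x_0$, it defines the stochastic Krasnoselskii--Mann iteration
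\begin{equation}\label{skm}\tag{\textsc{skm}}
x_k=(1-\alpha_k)\,x_{k-1}+\alpha_k\,(Tx_{k-1}+U_k),\qquad 1\le k\le n.
\end{equation}
Here $U_k$ stands for the error in a mean of $b_k$ samples. We only assume that it is adapted to a filtration $(\mathcal F_k)$ and that
\begin{equation}\label{H}\tag{\textsc{h}}
\EE(U_k\,|\,\mathcal F_{k-1})=0,\qquad \EE(\|U_k\|_2^2)\le\theta^2/b_k,\qquad \|\cdot\|\le\|\cdot\|_2 .
\end{equation}
The last condition is a normalization: if $\|\cdot\|\le\mu\|\cdot\|_2$, rescale the coordinates and read $\mu\theta$ for $\theta$. The size of the problem is measured by a constant $\kappa>0$, in one of two ways:
\begin{gather}
\fix(T)\neq\emptyset\quad\text{and}\quad 2\dist(x_0,\fix(T))\le\kappa,\label{dist}\tag{\textsc{dist}}\\
\|Tx-x_0\|\le\kappa\quad\text{for all }x\in\RR^d.\label{range}\tag{\textsc{range}}
\end{gather}
Having fixed one of these two classes, we let
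\[
\rho(\Lambda)=\sup\ \EE(\|x_n-Tx_n\|),
\]
where the supremum is over all dimensions, all norms and noises satisfying \eqref{H}, and all $(T,x_0)$ in the class.

Bravo and Cominetti \cite[Theorem 4.1]{BC24} proved that under \eqref{range} a constant stepsize gives $\rho=O(N^{-1/6})$ with $N$ samples. They asked in \cite[Remark 4.3]{BC24} whether variance reduction can do better. They reported that variable batch sizes did not improve their bound, and noted that a stronger underlying estimate might. In this paper we compute $\rho(\Lambda)$, and with it the exact room for improvement by stepsizes, batches, or a finer analysis.

\subsection{Our contribution}\

\smallskip
\noindent\emph{Exact error bounds:}
\begin{itemize}
\item Theorem~\ref{thm:exact} expresses $\rho(\Lambda)$, for every schedule and both classes, by a deterministic recursion.
\item Theorem~\ref{thm:example} constructs, for each budget $N$, one map and one i.i.d.\ noise that nearly attain this value with high probability, simultaneously for all schedules of cost at most $N$. The norm and the dimension depend on $N$.
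\end{itemize}

\noindent\emph{Sharp asymptotics, for fixed $\kappa,\theta>0$:}
\begin{itemize}
\item Our main result, Theorem~\ref{thm:budget}, states that in both classes
\[
\lim_{N\to\infty}\ N^{1/6}\inf_{|\Lambda|\le N}\rho(\Lambda)=\frac{9}{\pi^{3/2}}\Big(\frac{\kappa^2\theta}{4}\Big)^{1/3},
\]
and gives an explicit schedule that attains the limit. The coefficient of $(\kappa^2\theta)^{1/3}$ is about $1.018$. Optimizing the stepsize in \cite[Theorem 4.1]{BC24} gives about $1.508$. That bound can therefore be lowered by about one third, and no further, even by adaptive schedules (Corollary~\ref{cor:adaptive}).
\item Theorem~\ref{thm:power} treats $\alpha_k=(k+1)^{-a}$ with single samples. Under \eqref{dist}, all the orders in \cite[Theorem 4.4]{BC24} are exact, including the logarithm at $a=\frac23$, and we find the constants. Under \eqref{range}, the true order for $a\le\frac23$ is the smaller $n^{-a/4}$.
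\end{itemize}

\subsection{Some notation}
We write $a_n\approx a_n'$ when $a_n/a_n'\to1$, and $x\wedge y=\min\{x,y\}$. For probability measures $P,P'$ on a finite set with costs $D$, we let $W_D(P,P')$ be the least expected cost of a coupling of $P$ and $P'$. When $D$ is a pseudometric, Kantorovich--Rubinstein duality says that $W_D(P,P')$ is the maximum of $\int f\,d(P-P')$ over $1$-Lipschitz functions $f$. Throughout,
\[
t_m=\sum_{k=1}^m\alpha_k,\qquad t=t_n,\qquad v=\frac{\pi^2}{3},\qquad \gamma=\sqrt{\frac{2}{\pi v}}=\sqrt{\frac{6}{\pi^3}}.
\]

\subsection{Related work}
Recursive estimates for the noiseless iteration go back to Baillon and Bruck \cite{BB}. Cominetti, Soto and Vaisman \cite{CSV} analyzed one such recursion by a pair of backward random walks. They obtained the bound $\kappa/\sqrt{\pi\sum_k\alpha_k(1-\alpha_k)}$. Bravo, Cominetti and Pavez-Sign\'e \cite{BCP} included errors as rewards collected by the walks, and \cite{BC24} applies their estimate to an averaged noise process, which we also use.

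The recursion of optimal transport problems for the noiseless case is due to Bravo and Cominetti \cite{BC18}, as are its Markov chain interpretation and the idea of building extremal maps from dual potentials. See also \cite{BCC,BCL}. The antithetic coupling below corresponds to the inside-out transport plan of \cite{BCC}. Section~\ref{sec:exact} extends this approach from one deterministic orbit to the tree of all noisy orbits of all schedules. The main new work is the sharp asymptotic analysis of the resulting recursion. It has to hold uniformly over arbitrarily irregular stepsizes and batches.

For the stochastic iteration, the best lower bound we know that covers all stepsizes and batch sizes has order $N^{-1/3}$. It is due to Bravo and Contreras \cite{BrCo} and applies to a wider class of methods. Kar, Chandak, Singh and Bhatnagar \cite{KCSB} obtain the upper rates of \cite{BC24} for $\frac12<a<1$ without a bounded range. They also give a noiseless lower bound of order $n^{-(1-a)/2}$, which matches up to a logarithm when $a\ge\frac23$. In the Euclidean norm the rates are faster, and Tamizholi, Chandak and Singh \cite{TCS} determine them up to logarithms for power stepsizes. Their lower bound sends each noise term in a fresh orthogonal direction, a device we use too. For a different problem, the optimality gap of stochastic gradient descent on smooth convex functions, exact worst cases and optimal stepsizes were found by Grimmer and Shen \cite{GS}.

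\subsection{Structure of the paper}
Section~\ref{sec:exact} gives the formula for $\rho$, the extremal example, and a probabilistic form of the formula. Section~\ref{sec:budget} optimizes over schedules. Section~\ref{sec:power} concerns power stepsizes, and Section~\ref{sec:comments} discusses the scope of the results. The appendices contain the more technical proofs.

\section{Exact error bounds and an extremal example}\label{sec:exact}

Fix a schedule and put $\alpha_0=1$. For $0\le l\le m\le n$ let
\[
p_{l,m}=\prod_{k=l+1}^m(1-\alpha_k)\le e^{-(t_m-t_l)},\qquad \pi_l^m=\alpha_l\,p_{l,m},
\]
and let $\pi_l^m=0$ for $l>m$. Let $P_m$ be the probability measure on $\{-1,\dots,m-1\}$ with $P_m(i)=\pi_{i+1}^m$. With $y_{-1}=x_0$ and $y_i=Tx_i$, the iteration reads
\begin{equation}\label{eq:expand}
x_m=\sum_iP_m(i)\,y_i+\overline U_m,\qquad \overline U_m=\sum_{k\ge1}\pi_k^mU_k .
\end{equation}
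By \eqref{H} we have $\EE\|\overline U_m\|\le\nu_m$ and $\EE\|\overline U_l-\overline U_m\|\le c_{l,m}$, where
\[
\nu_m^2=\theta^2\sum_{k\ge1}\frac{(\pi_k^m)^2}{b_k},\qquad
c_{l,m}^2=\theta^2\sum_{k\ge1}\frac{(\pi_k^l-\pi_k^m)^2}{b_k}.
\]
For $k\le l\le m$ we have $\pi_k^m=p_{l,m}\pi_k^l$. Hence $c_{l,m}^2=\nu_m^2+(1-2p_{l,m})\nu_l^2$ and $\nu_m\ge p_{l,m}\nu_l$, so that
\begin{equation}\label{eq:c}
\max\Big\{(1-p_{l,m})\,\nu_l\,,\ (1-2p_{l,m})\frac{\nu_l+\nu_m}{\sqrt2}\Big\}\le c_{l,m}\le\sqrt{\nu_l^2+\nu_m^2}.
\end{equation}

\subsection{The worst-case residual}
Let $r_{-1}=\kappa/2$ and $r_m=\nu_m+\sum_iP_m(i)\,r_i$. By induction,
\[
r_m=\kappa/2+S_m+\nu_m,\qquad\text{where } S_m=\sum_{k=1}^m\alpha_k\nu_{k-1}.
\]
Define a symmetric array by $D_{-1,-1}=0$ and, for $0\le l\le m\le n$,
\begin{equation}\label{eq:rec}
\begin{aligned}
\eqref{dist}:&\quad D_{-1,m}=\tfrac\kappa2+r_m,& D_{l,m}&=c_{l,m}+W_D(P_l,P_m),\\
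\eqref{range}:&\quad D_{-1,m}=\kappa,& D_{l,m}&=2\kappa\wedge\big(c_{l,m}+W_D(P_l,P_m)\big).
\end{aligned}
\end{equation}
This is a recursion, because $W_D(P_l,P_m)$ involves only indices smaller than $m$.

\begin{theorem}\label{thm:exact}
In either class, for all $\kappa>0$, $\theta\ge0$ and every schedule $\Lambda$,
\[
\rho(\Lambda)=R(\Lambda)\triangleq\nu_n+\sum_iP_n(i)\,D_{i,n}.
\]
\end{theorem}

\begin{proof}
Under \eqref{dist}, let $x^*$ be a fixed point nearest to $x_0$. Induction in \eqref{eq:expand} gives $\EE\|y_m-x^*\|\le\EE\|x_m-x^*\|\le r_m$. So $\EE\|y_{-1}-y_m\|\le D_{-1,m}$ in both classes. For any coupling $(z_{ij})$ of $P_l$ and $P_m$,
\[
\|y_l-y_m\|\le\|x_l-x_m\|\le\sum_{i,j}z_{ij}\|y_i-y_j\|+\|\overline U_l-\overline U_m\|,
\]
and under \eqref{range} also $\|y_l-y_m\|\le2\kappa$. Induction gives $\EE\|y_l-y_m\|\le D_{l,m}$. Since $x_n-Tx_n=\sum_iP_n(i)(y_i-y_n)+\overline U_n$, we get $\rho\le R$. The reverse inequality follows from the next theorem by letting $\varepsilon\to0$.
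\end{proof}

\subsection{One example for all schedules}

\begin{theorem}\label{thm:example}
Fix either class, an integer $N\ge1$ and $\varepsilon>0$. There exist a dimension $d$, a norm $\|\cdot\|\le\|\cdot\|_2$ on $\RR^d$, a nonexpansive map $T$ and a point $x_0$ in the class, and i.i.d.\ centered vectors $\xi_1,\dots,\xi_N$ with $\|\xi_i\|_2=\theta$, such that the following holds with probability at least $1-\varepsilon$. For every schedule with $|\Lambda|\le N$, the iteration \eqref{skm} in which $U_k$ is the mean of the next $b_k$ unused vectors $\xi_i$ satisfies
\[
\|x_n-Tx_n\|\ge R(\Lambda)-\varepsilon .
\]
\end{theorem}

\begin{proof}
Let $\xi_1',\dots,\xi_N'$ be independent and uniform on $\{\pm\theta e_1,\dots,\pm\theta e_Q\}\subset\RR^Q$. If $Q\ge N^2/\varepsilon$, they are pairwise orthogonal with probability at least $1-\varepsilon$. Fix also a large integer $H$.

\smallskip\noindent\emph{Step 1: a pseudometric on histories.}
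A history is a word
$h=((\alpha_1,u_1),\dots,(\alpha_m,u_m))$ with $0\le m\le N$, where each $\alpha_k$ is in $\{1/H,2/H,\dots,1\}$ and each $u_k$ is a mean of at most $N$ vectors $\pm\theta e_j$. Let $\YY$ be the finite set consisting of all histories and two symbols $\circ$ and $*$. Write $h|_i$ for the prefix of length $i$, with $h|_{-1}=\circ$. Using the stepsizes of $h$, put
\[
P^h=\sum_iP_m(i)\,\delta_{h|_i},\qquad \bar u^h=\sum_{k\ge1}\pi_k^mu_k,\qquad P^*=\delta_*,\qquad\bar u^*=0 .
\]
For a pseudometric $\DD$ on $\YY$ and $g,h\ne\circ$, let
\[
F_\DD(g,h)=\|\bar u^g-\bar u^h\|_2+W_\DD(P^g,P^h).
\]
Define $\Phi\DD$ by $\Phi\DD(\circ,\circ)=0$, symmetry, and
\[
\begin{aligned}
\eqref{dist}:&\quad \Phi\DD(g,h)=F_\DD(g,h),&\Phi\DD(\circ,h)&=\tfrac\kappa2+F_\DD(*,h),\\
\eqref{range}:&\quad \Phi\DD(g,h)=2\kappa\wedge F_\DD(g,h),&\Phi\DD(\circ,h)&=\kappa .
\end{aligned}
\]
Since $F_\DD$ is a pseudometric, so is $\Phi\DD$. Let $\YY_m$ consist of $\circ$, $*$ and the histories of length at most $m$. The restriction of $\Phi\DD$ to $\YY_{-1}$ does not depend on $\DD$. Its restriction to $\YY_m$ depends only on that of $\DD$ to $\YY_{m-1}$. Hence $\DD=\Phi^{N+2}0$ satisfies $\Phi\DD=\DD$. We fix this $\DD$.

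\smallskip\noindent\emph{Step 2: the map.}
The $1$-Lipschitz functions on $(\YY,\DD)$ that vanish at $*$ form a polytope. Let $\mathcal V$ be its set of vertices and put $y(g)=(f(g))_{f\in\mathcal V}$. By duality,
\[
\Big\|\sum_g\big(P(g)-P'(g)\big)\,y(g)\Big\|_\infty=W_\DD(P,P')
\]
for all probability measures $P,P'$ on $\YY$. Give $\RR^{\mathcal V}\times\RR^Q$ the norm $\|(w,u)\|=\|w\|_\infty+\|u\|_2$. Put $x_0=(y(\circ),0)$, $\xi_i=(0,\xi_i')$, and
\[
x^h=\Big(\sum_gP^h(g)\,y(g),\ \bar u^h\Big)\qquad(h\neq\circ).
\]
Then $\|x^g-x^h\|=F_\DD(g,h)\ge\DD(g,h)$. Define
\[
T_f(x)=\min_{h\ne\circ}\big\{f(h)+\|x-x^h\|\big\},\qquad Tx=\big((T_f(x))_{f\in\mathcal V},\,0\big).
\]
This map is nonexpansive and $Tx^h=(y(h),0)$. In the case \eqref{dist}, the point $x^*=0$ is fixed and $\|x_0\|=\DD(\circ,*)=\kappa/2$. In the case \eqref{range}, we clip each $T_f$ to $[f(\circ)-\kappa,f(\circ)+\kappa]$. This keeps $T$ nonexpansive, does not change any $Tx^h$, and ensures \eqref{range}.

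\smallskip\noindent\emph{Step 3: the residuals.}
Comparing with \eqref{eq:expand}, we see by induction that \eqref{skm}, run with the stepsizes of $h$ and $U_k=(0,u_k)$, ends at $x^h$. Moreover,
\[
\|x^h-Tx^h\|=\|\bar u^h\|_2+W_\DD(P^h,\delta_h)=\|\bar u^h\|_2+\sum_gP^h(g)\,\DD(g,h).
\]
Suppose the $\xi_i'$ are orthogonal. Let $h$ be the history produced by a schedule $\Lambda$ with $|\Lambda|\le N$ and stepsizes in the grid. Its $u_k$ are orthogonal with $\|u_k\|_2^2=\theta^2/b_k$. So $\|\bar u^{h|_m}\|_2=\nu_m$ and $\|\bar u^{h|_l}-\bar u^{h|_m}\|_2=c_{l,m}$. On the prefixes of $h$, the identity $\Phi\DD=\DD$ is now exactly the recursion \eqref{eq:rec}, with $\DD(*,h|_m)=r_m$ under \eqref{dist}. Thus $\DD(h|_l,h|_m)=D_{l,m}$ and the residual equals $R(\Lambda)$.

\smallskip\noindent\emph{Step 4: all stepsizes, and normalization.}
There are finitely many lists of batch sizes with cost at most $N$. For each, $R$ extends continuously to $(\alpha_k)\in[0,1]^n$. So $R$ is uniformly continuous, and bounded by some $\bar R$ independent of $H$. Round the stepsizes of any schedule up to the grid. Along the rounded trajectory $\|Tx_{k-1}+U_k-x_{k-1}\|\le\bar R+\theta$. By nonexpansivity, the two trajectories stay within $N(\bar R+\theta)/H$ of each other. For large $H$, every schedule therefore has residual at least $R(\Lambda)-\varepsilon/2$.

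Finally, multiply the norm by some $\lambda\in(0,1)$ with $(1-\lambda)\bar R\le\varepsilon/2$. This preserves nonexpansivity and the class. After a dilation of the $w$-coordinates, which leaves the noise unchanged, the norm becomes $\sqrt{1-\lambda^2}\,\|w\|_\infty+\lambda\|u\|_2\le\|(w,u)\|_2$.
\end{proof}

Step 3 and continuity also show that $D$ is a pseudometric, and that $D_{l,m}\le r_l+r_m$ under \eqref{dist}.

\subsection{A pair of backward chains}\label{sec:chains}
Set $\alpha_m=1$, $t_m=m$ and $P_m=\delta_{m-1}$ for $m\le0$, and extend $p_{l,m}$ accordingly. Then $P_m=\alpha_m\delta_{m-1}+(1-\alpha_m)P_{m-1}$ for all $m\le n$. So a Markov chain with kernel $P$ started at $m$ visits the sites $k-1$, for $k\le m$, independently with probabilities $\alpha_k$.

For $l\le m$, the measure $P_m$ is the sum of $p_{l,m}P_l$ and a measure on $\{l,\dots,m-1\}$. Call a coupling of $P_l$ and $P_m$ \emph{simple} if it leaves the common mass $p_{l,m}P_l$ in place. It yields two equal sites with probability $p_{l,m}$, and otherwise two sites $l'<m'$. A \emph{simple pair} is a Markov chain $(X_j,X_j')_{j\ge0}$ that moves by simple couplings, with $X_0\sim P_n$ and $X_0'=n$. We use two such pairs.
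\begin{itemize}
\item The \emph{optimal pair} uses, whenever $l\ge0$, a simple coupling that attains $W_D(P_l,P_m)$. One exists because, by duality, $W_D$ depends only on the difference of the two measures.
\item In the \emph{antithetic pair}, given that the chains do not merge, the new sites are the $u$-quantile and the $(1-u)$-quantile of their conditional laws, with $u$ uniform on $(0,1)$.
\end{itemize}
For a simple pair let
\[
\Delta_j=t_{X_j'}-t_{X_j}\ge0,\qquad q_j=\PP(\Delta_j>0),\qquad \zeta=\min\{j:X_j=-1\}.
\]
Let $\mathsf c_j,\mathsf p_j,\mathsf D_j$ be the values of $c,p,D$ at $(X_j,X_j')$. The events $\{\Delta_j>0\}$ decrease in $j$. The time $\zeta$ is a sum of independent Bernoulli variables, with mean $t$ and variance at most $t$. The chains merge at most once, so
\begin{equation}\label{eq:merge}
\EE\Big(\sum_j\mathsf p_j\one_{\{\Delta_j>0\}}\Big)\le1 .
\end{equation}

Iterating \eqref{eq:rec} gives, for every simple pair and every stopping time $\sigma\le\zeta$,
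\begin{equation}\label{eq:rep}
\rho(\Lambda)\le\nu_n+\EE\Big(\sum_{j<\sigma}\mathsf c_j+\mathsf D_\sigma\Big).
\end{equation}
For the optimal pair, equality holds under \eqref{dist}. It also holds under \eqref{range} provided that $\mathsf D_j<2\kappa$ for all $j<\sigma$. Consequently, in both classes the optimal pair satisfies
\begin{equation}\label{eq:low}
\rho(\Lambda)\ge\EE(2\kappa\wedge Y),\qquad Y=\sum_{j<\zeta}\mathsf c_j+\kappa\one_{\{\Delta_\zeta>0\}}.
\end{equation}

The constant $v$ enters through the next lemma.

\begin{lemma}\label{lem:moments}
For every schedule and every simple pair, $(\Delta_j)$ is a martingale with $\EE\Delta_0=1$ and $\EE\Delta_0^4\le24$. Its increments have conditional variances $v_j\le v$ and conditional fourth moments at most $48$.

Moreover, let $G$ be the event that $\Delta_0\le\ln^2t$ and that
\[
|t_{X_i}-t_{X_j}-(j-i)|\le\sqrt{j-i}\,\ln^2t\qquad(0\le i<j\le2t),
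\]
and likewise for $X'$. Then $\PP(G^c)=O(t^{-k})$ as $t\to\infty$, for every $k$, uniformly over schedules and pairs.
\end{lemma}

\begin{proof}
Let $J_m=t_m-t_X$ with $X\sim P_m$. For $m\le0$ we have $J_m=1$. In general $J_m$ equals $\alpha_m$ with probability $\alpha_m$, and is otherwise distributed as $\alpha_m+J_{m-1}$. So $\EE J_m=1$. We claim that $\EE(J_m-x)_+\le e^{-x}$ for $x\ge0$. If $x\le\alpha_m$, the left side is $1-x$. If $x>\alpha_m$, induction bounds it by $(1-\alpha_m)e^{\alpha_m-x}\le e^{-x}$. Thus $J_m$ is dominated in the convex order by a standard exponential variable.

Now $\Delta_0$ is distributed as $J_n$, and each increment is conditionally a difference $J-J'$ of two such variables. This gives the martingale property and, since $|J-J'|^4\le J^4+J'^4$, the fourth moments. By Strassen's theorem \cite{St}, a variable that is smaller in the convex order can be realized as a conditional expectation of the larger one. Doing this conditionally independently for $J$ and $J'$ gives standard exponentials $E,E'$ with $\EE(E-E'\,|\,J,J')=J-J'$. By the Jensen and rearrangement inequalities,
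\[
\EE(J-J')^2\le\EE(E-E')^2\le\int_0^1\ln^2\!\frac{u}{1-u}\,du=\frac{\pi^2}{3}.
\]
Finally, $\EE e^{\lambda(J_m-1)}\le e^{-\lambda}/(1-\lambda)\le e^{\lambda^2}$ for $|\lambda|\le\frac12$. Chernoff's bound, with $\lambda=\pm1/(2\sqrt{j-i})$ and with $\lambda=\frac12$ for $\Delta_0$, shows that each of the $O(t^2)$ conditions in $G$ fails with probability $O(e^{-(\ln^2t)/2})$.
\end{proof}

For large $t$, on the event $G$ we have
\begin{equation}\label{eq:G}
t_{X_j},\,t_{X_j'}=t-j+O(\sqrt t\ln^2t)\quad(j\le2t),\qquad \zeta=t+O(\sqrt t\ln^2t).
\end{equation}
Also $\nu_m\le\theta$, $D_{l,m}=O(t)$ and $\EE\zeta^2\le t^2+t$. By Cauchy--Schwarz, $G^c$ contributes $O(t^{-k})$, for every $k$, to the expectations in \eqref{eq:rep} and \eqref{eq:low}. We discard such terms without further comment.

The next lemma says that the chains are still apart after $s$ steps with probability at least about $\gamma/\sqrt s$. The antithetic pair attains this when the stepsizes are small. The proof is in Appendix~\ref{app:est}.

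\begin{lemma}\label{lem:surv}
For each $\varepsilon\in(0,1)$ there are $C,\delta>0$, depending only on $\varepsilon$, with the following properties.
\begin{itemize}
\item[(a)] For every schedule, every simple pair, every integer $s\ge C$ and every $x\ge0$,
\[
\PP(\Delta_s>x)\ge(\gamma-\varepsilon-Cx\,q_s)/\sqrt s .
\]
In particular $q_s\ge(\gamma-\varepsilon)/\sqrt s$.
\end{itemize}
Suppose further that the pair is antithetic, that $t\ge C$, and that $\alpha_k\le\delta$ whenever $t_k\ge\delta t$. Then:
\begin{itemize}
\item[(b)] Every stopping time $\sigma\le(1-\varepsilon)t$ satisfies
\[
\EE\Delta_\sigma^2\ge(1-\varepsilon)\,v\;\EE\,\#\{j<\sigma:\Delta_j>0\}-C.
\]
\item[(c)] $q_s\le(\gamma+\varepsilon)/\sqrt s$ for $C\le s\le t$.
\end{itemize}
\end{lemma}

\begin{remark}
When $\theta=0$, the value $\rho/\kappa$ is the minimum of $\PP(\Delta_\zeta>0)$ over simple pairs. So if $\alpha_k\to0$ and $t_n\to\infty$, the noiseless worst case is $\rho\approx\kappa\sqrt{6/(\pi^3t_n)}$. The constant $1/\sqrt\pi$, which is optimal over all stepsizes \cite{BC18}, becomes asymptotically $\sqrt{6/\pi^3}$ for vanishing ones.
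\end{remark}

\section{The case of a fixed sampling budget}\label{sec:budget}

\begin{theorem}\label{thm:budget}
Fix $\kappa,\theta>0$ and either \eqref{dist} or \eqref{range}. As $N\to\infty$,
\[
\inf_{|\Lambda|\le N}\rho(\Lambda)\approx\frac{C_*}{N^{1/6}},\qquad C_*=\frac{9}{\pi^{3/2}}\Big(\frac{\kappa^2\theta}{4}\Big)^{1/3}.
\]
The infimum is asymptotically attained by $n=N$, $b_k=1$ and
\begin{equation}\label{eq:opt}
\alpha_k=\Big(\frac{\kappa}{2\theta N}\Big)^{2/3}\sqrt{1-\frac{k-1}{N}} .
\end{equation}
\end{theorem}

Combining this with Theorem~\ref{thm:example} gives the following.

\begin{corollary}\label{cor:adaptive}
Fix $\kappa,\theta,\varepsilon>0$ and either class. For every large $N$ there is an instance as in Theorem~\ref{thm:example} such that, with probability at least $1-\varepsilon$, every iterate of every schedule of cost at most $N$ has residual at least $(1-\varepsilon)\,C_*N^{-1/6}$.
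\end{corollary}

The event in the corollary does not depend on the schedule. So the bound holds even if the stepsizes, the batch sizes and the iterate to be returned are chosen with full knowledge of $T$ and of the noise.

For a small constant stepsize $\alpha$ and a constant batch size $b$, the level $\nu_k$ settles near $\theta\sqrt{\alpha/(2b)}$. To prove the theorem we need to know that no irregular schedule does better on average. This is the content of the next lemma, proved in Appendix~\ref{app:est}.

\begin{lemma}\label{lem:noise}
Let $\theta>0$. For every schedule, every interval $I\subset\{1,\dots,n\}$ and every $\lambda>0$,
\[
\sum_{k\in I}\alpha_k\,(\nu_{k-1}\wedge3\lambda)\ \ge\ \lambda\Big(\frac32\sum_{k\in I}\alpha_k-\frac{\lambda^2}{\theta^2}\sum_{k\in I}b_k-2\Big).
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:budget}]
For $A,B,u>0$, the arithmetic--geometric mean inequality gives
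\begin{equation}\label{eq:amgm}
A/\sqrt u+Bu\ge3\,(A^2B/4)^{1/3},
\end{equation}
with equality when $A=2Bu^{3/2}$. For $A=\kappa$ and $B=(3/2)^{3/2}\theta$ the right side equals $C_*/\gamma$. Put $M=N^{1/3}$.

\smallskip\noindent\underline{\emph{Lower bound}}.
Take schedules of cost at most $N$, along a sequence $N\to\infty$, such that $\sqrt M\rho$ has a limit $\ell\in[0,\infty]$. We must show that $\ell\ge C_*$. We may assume that $t/M\to\tau\in[0,\infty]$. We use the optimal pair.

\smallskip\noindent\emph{Step 1: blocks.}
Fix a small $\varepsilon>0$ such that $\tau/\varepsilon$ is not a positive integer. Let $K=\lfloor\tau/\varepsilon\rfloor$ if $\tau<\infty$, and $K=\lceil\varepsilon^{-2}\rceil$ otherwise. Put $L=\varepsilon M$ and
\[
I_l=\{k:(l-1)L\le t-t_k<lL\},\qquad 1\le l\le K .
\]
For large $N$ these are disjoint intervals in $\{1,\dots,n\}$, and $|\sum_{k\in I_l}\alpha_k-L|\le1$. Along a further subsequence, there are constants $\omega_l>0$ with $\sum_l\omega_l\le1+\varepsilon$ and $\sum_{k\in I_l}b_k\le\omega_lN$. Set
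\[
\lambda_l=\theta\sqrt{\frac{L}{2\omega_lN}}=O(1/M),\qquad w_l=\sqrt2\,\lambda_lL=\frac{\theta\,\varepsilon^{3/2}}{\sqrt{\omega_l}},\qquad w_{K+1}=\kappa .
\]
Let $\hat\nu_{k-1}=\nu_{k-1}\wedge3\lambda_l$ for $k\in I_l$, and let $\hat\nu=0$ at all other sites. We call the sites $k-1$ with $k\in I_l$ the $l$-th block. Lemma~\ref{lem:noise} gives $\sum_{k\in I_l}\alpha_k\hat\nu_{k-1}\ge\lambda_l(L-4)$.

\smallskip\noindent\emph{Step 2: the cost of crossing a block.}
Let $s_l=\lceil lL+M^{4/5}\rceil$. Each chain visits sites independently. By Chebyshev's inequality, the following hold outside an event of probability $O(M^{-3/5})$:
\begin{itemize}
\item for $1\le l\le K$, both chains make all their visits to the $l$-th block by time $s_l$, and $s_l<\zeta$;
\item for each chain, the sum of $\hat\nu$ over these visits is at least $\lambda_l(L-M^{4/5})$ (its variance is at most $9\lambda_l^2(L+1)$);
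\item if $\tau<\infty$, then $\zeta<s_{K+1}$.
\end{itemize}
By \eqref{eq:c} and \eqref{eq:merge},
\[
\sum_{j<\zeta}\mathsf c_j\ge\frac1{\sqrt2}\sum_{j<\zeta}\big(\hat\nu_{X_j}+\hat\nu_{X_j'}\big)\one_{\{\Delta_j>0\}}-Z,
\]
where $Z\ge0$ and $\EE Z\le2\sqrt2\max\hat\nu=O(1/M)$. Outside the exceptional event we therefore have
\[
Y\ge(1-o(1))\sum_{l=1}^{K+1}w_l\one_{\{\Delta_{s_l}>0\}}-Z,
\]
where the term $l=K+1$ is omitted if $\tau=\infty$.

Define $w_l'$ by $w_1'+\dots+w_l'=2\kappa\wedge(w_1+\dots+w_l)$. The events $\{\Delta_{s_l}>0\}$ decrease, so truncating the last sum at $2\kappa$ amounts to replacing each $w_l$ by $w_l'$. Then \eqref{eq:low} and Lemma~\ref{lem:surv}(a) yield
\begin{equation}\label{eq:Sigma}
\ell\ge\gamma\,(\Sigma-\kappa\sqrt\varepsilon),\qquad \Sigma=\sum_{l=1}^{K+1}\frac{w_l'}{\sqrt{l\varepsilon}} .
\end{equation}
The correction $\kappa\sqrt\varepsilon$ accounts for the omitted term when $\tau=\infty$.

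\smallskip\noindent\emph{Step 3: allocation of the samples.}
Let $m$ be the last index with $w_m'>0$, and put $u=m\varepsilon$. Then $w_l'=w_l$ for $l<m$, and $\Sigma\ge\kappa/\sqrt u$. If $u\le(\gamma\kappa/C_*)^2$, this already gives $\gamma\Sigma\ge C_*$. So we may assume that $m\to\infty$ as $\varepsilon\to0$, and $o(1)$ now refers to this limit. H\"older's inequality gives, for $a_l\ge0$,
\[
\sum_l a_l/\sqrt{\omega_l}\ge(1+\varepsilon)^{-1/2}\Big(\sum_la_l^{2/3}\Big)^{3/2}.
\]
If $w_1+\dots+w_{K+1}\le2\kappa$, then $m=K+1$ and
\[
\Sigma=\frac{\kappa}{\sqrt u}+\theta\varepsilon\sum_{l<m}\frac{l^{-1/2}}{\sqrt{\omega_l}}\ge\frac\kappa{\sqrt u}+(1-o(1))\,(3/2)^{3/2}\,\theta u .
\]
Otherwise $\sum_lw_l'=2\kappa$ and
\[
\Sigma=\frac{2\kappa}{\sqrt u}+\theta\varepsilon\sum_{l<m}\frac{l^{-1/2}-m^{-1/2}}{\sqrt{\omega_l}}\ge\frac{2\kappa}{\sqrt u}+(1-o(1))\,\mathcal I^{3/2}\,\theta u,
\]
where $\mathcal I=\int_0^1(x^{-1/2}-1)^{2/3}dx=\Gamma(\frac43)\Gamma(\frac53)=\frac{4\pi}{9\sqrt3}$. Note that $4\,\mathcal I^{3/2}>2>(3/2)^{3/2}$. In both cases \eqref{eq:amgm} gives $\gamma\Sigma\ge(1-o(1))C_*$. Letting $\varepsilon\to0$ in \eqref{eq:Sigma} proves $\ell\ge C_*$.

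\smallskip\noindent\underline{\emph{Upper bound}}.
When all $b_k=1$ we have
\begin{equation}\label{eq:nu}
\nu_m^2=\theta^2\sum_{k=1}^m\big(p_{k,m}^2-p_{k-1,m}^2\big)\frac{\alpha_k}{2-\alpha_k}.
\end{equation}
The weights in parentheses add up to $1-p_{0,m}^2$, and those with $k\le l$ add up to at most $e^{-2(t_m-t_l)}$.

For the schedule \eqref{eq:opt} we have $t\approx\frac23\alpha_1N$, so $\sqrt{\alpha_1}=O(1/t)$. Also $\alpha_k=\alpha_1\big((1-t_k/t)^{1/3}+o(1)\big)$ uniformly in $k$. By \eqref{eq:nu}, uniformly in $m$,
\[
\nu_m^2\le\tfrac12\theta^2\alpha_1\big((1-t_m/t)^{1/3}+o(1)\big).
\]
Take the antithetic pair. By \eqref{eq:c} and \eqref{eq:G}, on $G$ and for $j<\zeta$,
\[
\mathsf c_j\le\theta\sqrt{\alpha_1}\,\big((j/t)^{1/6}+o(1)\big)\one_{\{\Delta_j>0\}}.
\]
On $G$ we also have $t_{X_\zeta'}=o(t)$. Since $S_m+\nu_m\le\theta\sqrt{\alpha_1}\,(t_m+1)$, this gives $\mathsf D_\zeta\le(\kappa+o(1))\one_{\{\Delta_\zeta>0\}}$ in both classes. Use \eqref{eq:rep} with $\sigma=\zeta$, together with \eqref{eq:G}, Lemma~\ref{lem:surv}(c) and the monotonicity of $q_j$. We obtain
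\[
\rho\le(\gamma+o(1))\Big(\frac\kappa{\sqrt t}+\theta\sqrt{\alpha_1t}\int_0^1x^{-1/3}dx\Big)\approx\frac{\gamma}{\sqrt M}\Big(\frac\kappa{\sqrt u}+(3/2)^{3/2}\theta u\Big),
\]
where $u=\lim t/M=\frac23(\kappa/2\theta)^{2/3}$. This is the equality case of \eqref{eq:amgm}.
\end{proof}

\begin{remark}
For the constant stepsize $\alpha_k\equiv(\kappa/(4\theta N))^{2/3}$, the same upper bound holds with $2$ in place of $(3/2)^{3/2}$, and gives $\rho\le1.03\,C_*N^{-1/6}$ for large $N$. So a well-tuned constant stepsize is asymptotically within $3\%$ of the best schedule.
\end{remark}

\section{The case of power stepsizes}\label{sec:power}

Let $\rho_n$ be the worst case for $n$ steps with $b_k=1$ and $\alpha_k=(k+1)^{-a}$. For $a<1$ put $\beta=\frac{a}{2(1-a)}$. For $a>\frac23$ the series $S_\infty=\sum_k\alpha_k\nu_{k-1}$ converges.

\begin{theorem}\label{thm:power}
Fix $\kappa,\theta>0$ and let $n\to\infty$. Under \eqref{dist},
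\[
\rho_n\approx\begin{cases}
\dfrac{\sqrt6\,\theta}{\pi\sqrt{1-a}}\,\dfrac{\Gamma(1-\beta)}{\Gamma(\frac32-\beta)}\;n^{\frac12-a}&\text{if }0<a<\frac23,\\[2.5ex]
\dfrac{(1+\sqrt2)\,\theta}{\sqrt{2\pi^3}}\;\dfrac{\ln n}{n^{1/6}}&\text{if }a=\frac23,\\[2.5ex]
\sqrt{\dfrac{6}{\pi^3}}\;\dfrac{\kappa+2S_\infty}{\sqrt{t_n}}&\text{if }\frac23<a\le1.
\end{cases}
\]
Under \eqref{range},
\[
\rho_n\approx\frac{2\sqrt{6\kappa\theta}}{\pi}\;n^{-a/4}\qquad\text{if }0<a<\tfrac23,
\]
and for $a=\frac23$ the sequence $n^{1/6}\rho_n$ stays between two positive constants.
\end{theorem}

The proof is in Appendix~\ref{app:power}. For $a=\frac12$, the bound in \cite[Theorem 4.4]{BC24} tends to about $5.16\,\theta$. Under \eqref{dist} the worst case really does stall, at $\sqrt{12/\pi}\,\theta$, which is about $1.95\,\theta$. Under \eqref{range}, which is what that theorem assumes when $S_\infty=\infty$, it tends to zero like $n^{-1/8}$.

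\section{Some comments on the scope of the results}\label{sec:comments}

Our results describe the best bounds that depend only on $\kappa$, $\theta$ and the schedule. The space in Theorem~\ref{thm:example} has very large dimension and changes with $N$. A fixed norm may allow more, as the Euclidean norm does \cite{BC24,TCS}. Our maps are not constructed as Bellman operators, so we do not settle the question in \cite{KCSB} of the optimal schedule for $Q$-learning.

The lower bounds concern \eqref{skm} with minibatches. Iterations of Halpern type reach better exponents \cite{BrCo,Lee}. Corollary~\ref{cor:adaptive} shows that, in general norms, a better exponent cannot be reached by tuning stepsizes and batch sizes.

\appendix

\section{Proof of Theorem~\ref{thm:power}}\label{app:power}

Upper bounds come from \eqref{eq:rep} for the antithetic pair, to which Lemma~\ref{lem:surv}(b),(c) apply for large $n$. Lower bounds come from equality in \eqref{eq:rep} for the optimal pair.

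For $a<1$ we have $t_m\approx m^{1-a}/(1-a)$. Then \eqref{eq:nu} gives $\nu_m^2\approx\theta^2\alpha_m/2$, that is,
\[
\nu_m\approx\varphi(t_m)/\sqrt2,\qquad \varphi(x)=\theta\,\big((1-a)x\big)^{-\beta}.
\]
For $a=1$ we have $\nu_m=\theta\sqrt m/(m+1)=O(t_m^{-2})$. In all cases the term $\nu_n$ in \eqref{eq:rep} is negligible. Let $S(x)=S_m$, where $m$ is the largest index with $t_m\le x$. Then $S(x)\approx2^{-1/2}\int_1^x\varphi$ if $a\le\frac23$, and $S(x)\to S_\infty$ if $a>\frac23$.

Fix $\delta\in(0,\frac16)$, and let $a<1$ and $s\le t-t^{1/2+\delta}$. On $G$ we have $s<\zeta$. By \eqref{eq:c} and \eqref{eq:G}, on $G\cap\{\Delta_j>0\}$ and uniformly in $j\le s$,
\begin{equation}\label{eq:cj}
(1-o(1))(1-2\mathsf p_j)\,\varphi(t-j)\le\mathsf c_j\le(1+o(1))\,\varphi(t-j).
\end{equation}
With \eqref{eq:merge}, this gives for every simple pair
\begin{equation}\label{eq:run}
\EE\Big(\sum_{j<s\wedge\zeta}\mathsf c_j\Big)=(1+o(1))\sum_{j<s}\varphi(t-j)\,q_j+O(\varphi(t-s)).
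\end{equation}

\subsection{The class (\textsc{dist})}
We take $\sigma=s\wedge\zeta$, with $s\to\infty$ and $s\le t-t^{1/2+\delta}$. Since $D_{l,m}\le r_l+r_m$, the antithetic pair satisfies, for every $a\le1$,
\begin{equation}\label{eq:term}
\EE\,\mathsf D_\sigma\le(\gamma+o(1))\,\frac{\kappa+2S(2(t-s))}{\sqrt s}.
\end{equation}

\noindent\underline{\textsc{Case} $a<\frac23$}. Here $\beta<1$. Take $s=\lfloor(1-\delta)t\rfloor$. The bound \eqref{eq:term} is $O(\delta^{1-\beta}\varphi(t)\sqrt t)$. For the lower bound use $\mathsf D_\sigma\ge0$. Apply Lemma~\ref{lem:surv}(a),(c) in \eqref{eq:run}, and then let $\delta\to0$. This gives
\[
\rho_n\approx\gamma\,\varphi(t)\sqrt t\int_0^1\frac{(1-x)^{-\beta}}{\sqrt x}\,dx=\gamma\,\varphi(t)\sqrt{\pi t}\;\frac{\Gamma(1-\beta)}{\Gamma(\frac32-\beta)},
\]
which is the stated formula.

\smallskip\noindent\underline{\textsc{Case} $a\ge\frac23$}. Take $s=\lfloor t-t^{1/2+\delta}\rfloor$. If $a=\frac23$, then $\varphi(x)=3\theta/x$. By Lemma~\ref{lem:surv}, the quantity
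\begin{equation}\label{eq:run23}
(1+o(1))\,3\gamma\theta\,(\tfrac12-\delta)\,\frac{\ln t}{\sqrt t}
\end{equation}
bounds \eqref{eq:run} from below for the optimal pair, and from above for the antithetic pair. If $a>\frac23$, then $\nu_m=O(t_m^{-\beta'})$ for some $\beta'>1$. The expected sum of the $\mathsf c_j$, $j<\sigma$, for the antithetic pair is then $O\big(\sum_{j<s}(t-j)^{-\beta'}(j+1)^{-1/2}\big)=o(t^{-1/2})$. In both cases \eqref{eq:term} gives $\rho_n=O(\ln t/\sqrt t)$.

We claim that, with $x=t^{1/2-\delta}$, the optimal pair satisfies
\begin{equation}\label{eq:termlow}
\EE\,\mathsf D_\sigma=\EE\Big(\sum_{\sigma\le j<\zeta}\mathsf c_j+\mathsf D_\zeta\Big)\ge(\gamma-o(1))\,\frac{\kappa+2S(x)}{\sqrt t}.
\end{equation}
Let $s'=\lceil t+t^{1/2+\delta}\rceil$. On $G$ we have $s<\zeta<s'$ and $t_{X_s}>x$. Also on $G$, the gap $\Delta_j$ varies by $O(t^{1/4+\delta/2}\ln^2t)=o(x)$ for $s\le j\le s'$. By \eqref{eq:low} we have $\kappa\,(q_{s'}-\PP(G^c))\le\rho_n$, so $xq_{s'}\to0$. Lemma~\ref{lem:surv}(a) then gives $\PP(\Delta_{s'}>3x)\ge(\gamma-o(1))/\sqrt t$. Hence the event
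\[
\mathcal E=\{\Delta_s>2x,\ t_{X_s}>x\},
\]
which is determined at time $s$, has probability at least $(\gamma-o(1))/\sqrt t$.

On $\mathcal E\cap G$ we have $\Delta_j\ge x+1$ for $s\le j\le\zeta$. So $\mathsf D_\zeta\ge\kappa+S(x)$, and \eqref{eq:c} gives $\mathsf c_j\ge(1-e^{-x})\nu_{X_j}$ for $s\le j<\zeta$. By the Markov property, on $\mathcal E$ the conditional mean of $\sum_{s<j<\zeta}\nu_{X_j}$ given the first $s$ steps is $S_{X_s}\ge S(x)$. This proves \eqref{eq:termlow}.

For $a>\frac23$, the bounds \eqref{eq:term} and \eqref{eq:termlow} give the result. For $a=\frac23$ we have $2S(x)\approx3\sqrt2\,\theta\ln x$. Adding \eqref{eq:run23} and letting $\delta\to0$, we get
$\rho_n\approx\frac32(1+\sqrt2)\,\gamma\theta\ln t/\sqrt t$. It remains to substitute $t\approx3n^{1/3}$.

\subsection{The class (\textsc{range})}
For $a=\frac23$, take $\sigma=\lfloor t/2\rfloor\wedge\zeta$. Then \eqref{eq:run}, Lemma~\ref{lem:surv}(c) and $\mathsf D_\sigma\le2\kappa\one_{\{\Delta_\sigma>0\}}$ give $\rho_n=O(t^{-1/2})$. Conversely, \eqref{eq:low}, \eqref{eq:G} and Lemma~\ref{lem:surv}(a) give $\rho_n\ge(\gamma\kappa-o(1))\,t^{-1/2}$.

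Now let $a<\frac23$. Put $c=\varphi(t)$, $L=\sqrt{2\kappa v/c}$ and $s=\lfloor L\sqrt t\rfloor$. Then $L$ has order $t^{\beta/2}$, so $L^2=o(s)$ and $s=o(t)$. In particular $\varphi(t-j)\approx c$ in \eqref{eq:cj}. The stated formula is equivalent to $\rho_n\approx4\kappa/L$.

For the upper bound, let $\sigma$ be the minimum of $s$, $\zeta$ and the first time that $\Delta_j\notin(0,L)$. Then $\EE\Delta_\sigma=1$, so $\PP(\Delta_\sigma\ge L)\le1/L$. On $G$ we have $\Delta_\sigma\le L+2\ln^2t$, while $\EE\Delta_\sigma^4=O(s^2)$ by Burkholder's inequality. So $\EE\Delta_\sigma^2\le(1+o(1))L$, and Lemma~\ref{lem:surv}(b) gives $\EE\sigma\le(1+o(1))L/v$. It follows that $\PP(\sigma=s)\le\EE\sigma/s=o(1/L)$. By \eqref{eq:rep},
\[
\rho_n\le(1+o(1))\Big(\frac{cL}{v}+\frac{2\kappa}{L}\Big)=(1+o(1))\frac{4\kappa}L .
\]

For the lower bound, let $\sigma$ be the minimum of $s$, $\zeta$ and the first time that $\Delta_j=0$ or $\mathsf D_j=2\kappa$. Equality holds in \eqref{eq:rep}, so \eqref{eq:cj} and \eqref{eq:merge} give
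\[
\rho_n\ge(1-o(1))\,c\,\EE\sigma+\EE\,\mathsf D_\sigma-O(c).
\]
The derivative of $\psi(x)=2\kappa\big(1-(1-x/L)_+^2\big)$ is Lipschitz with constant $4\kappa/L^2=2c/v$. Since $v_j\le v$, the process $\psi(\Delta_j)+cj$ is a submartingale. On $G$ we have $\psi(\Delta_\sigma)\le\mathsf D_\sigma+2\kappa\sigma/s$, and $1/s=o(c)$. Therefore
\[
\frac{4\kappa}{L}\approx\EE\psi(\Delta_0)\le c\,\EE\sigma+\EE\psi(\Delta_\sigma)\le(1+o(1))\,\rho_n+O(c).
\]
Since $c=o(1/L)$, the proof is complete. \qed

\section{Estimates for the chains and for the averaged noise}\label{app:est}

\subsection{Proof of Lemma~\ref{lem:surv}}
We use Lindeberg's method, with one-sided information on the variances. Let $Z$ be a standard Gaussian variable. Let $f$ be smooth, odd and concave on $[0,\infty)$, with bounded derivatives of orders $2$, $3$ and $4$. We first show that every simple pair satisfies
\begin{equation}\label{eq:lind}
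\EE f(\Delta_s/\sqrt s)\ge s^{-1/2}\,\EE f'(\sqrt vZ)-C_f\,s^{-2/3}\qquad(s\ge1),
\end{equation}
where $C_f$ denotes constants that depend only on $f$.

Let $F(r,x)=\EE f(x+\sqrt{vr}\,Z)$. Then $F_r=\frac v2F_{xx}$, the function $F$ is odd in $x$, and $F_{xxx}$ and $F_{rr}$ are bounded. Moreover $F_{xx}\le0$ for $x\ge0$. Indeed, $f''$ is odd and nonpositive on $[0,\infty)$, and for $x,y\ge0$ a centered Gaussian density is at least as large at $x-y$ as at $x+y$.

Put $\eta_j=\Delta_{j+1}-\Delta_j$ and $\mathsf F_j=F(1-j/s,\Delta_j/\sqrt s)$. Expand both $\mathsf F_j$ and $\mathsf F_{j+1}$ around the point $(1-(j+1)/s,\Delta_j/\sqrt s)$. With $F_{xx}$ evaluated there,
\[
\EE\mathsf F_{j+1}-\EE\mathsf F_j\ge\EE\Big(\frac{v_j-v}{2s}\,F_{xx}\Big)-C_f\big(s^{-3/2}\,\EE|\eta_j|^3+s^{-2}\big).
\]
The first term on the right is nonnegative. Burkholder's inequality and Lemma~\ref{lem:moments} give $\EE\Delta_s^4=O(s^2)$. Since $\Delta_s\ge0$ has mean $1$, H\"older's inequality gives
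\[
\sum_{j<s}\EE\eta_j^2\le\EE\Delta_s^2\le(\EE\Delta_s)^{2/3}(\EE\Delta_s^4)^{1/3}=O(s^{2/3}).
\]
Also $\sum_{j<s}\EE\eta_j^4\le48s$, so $\sum_{j<s}\EE|\eta_j|^3=O(s^{5/6})$ by Cauchy--Schwarz. Finally, oddness gives $\EE\mathsf F_0=s^{-1/2}F_x(1,0)+O(s^{-3/2})$. Summing over $j<s$ proves \eqref{eq:lind}.

\smallskip\noindent(a) For $\lambda>0$ take $f(x)=\EE\operatorname{sign}(x+\lambda Z)$. Then $\EE f'(\sqrt vZ)=\sqrt{2/(\pi(v+\lambda^2))}$, which tends to $\gamma$ as $\lambda\to0$. Also $f(y)\le1\wedge(y/\lambda)$ for $y\ge0$. So the left side of \eqref{eq:lind} is at most $\PP(\Delta_s>x)+xq_s/(\lambda\sqrt s)$, and (a) follows by fixing a small $\lambda$.

\smallskip\noindent(b) Consider a state $(l,m)$ with $l<m$ such that $\alpha_k\le\delta\le\frac12$ whenever $t_k\ge t_l-K$. If $t_m-t_l<K$, then $p_{l,m}\ge e^{-2K}$. Suppose instead that $t_m-t_l\ge K$. Along any sequence of such states with $K\to\infty$ and $\delta\to0$, we have $p_{l,m}\to0$, and both jump lengths, conditioned on no merging, converge in law to a standard exponential. Their quantile functions then converge on $(0,1)$. By Fatou's lemma, the variance of the antithetic increment has lower limit at least $\int_0^1\ln^2\frac u{1-u}\,du=v$.

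We can therefore fix $K$ and $\delta\le\varepsilon/2$ such that, at every state of this kind, either the variance is at least $(1-\varepsilon)v$ or $p_{l,m}\ge e^{-2K}$. For large $t$, on $G$ we have $t_{X_j}-K\ge\delta t$ for all $j\le(1-\varepsilon)t$. So on $G$, for $j<\sigma$,
\[
v_j\ge(1-\varepsilon)\,v\,(1-e^{2K}\mathsf p_j)\,\one_{\{\Delta_j>0\}}.
\]
Now (b) follows from $\EE\Delta_\sigma^2\ge\EE\sum_{j<\sigma}v_j$, from \eqref{eq:merge}, and from $t\,\PP(G^c)=O(1)$.

\smallskip\noindent(c) Apply \eqref{eq:lind} to $f(x)=-\EE\big((x+\lambda Z)\,|x+\lambda Z|\big)$. We have $-f'(x)=2\,\EE|x+\lambda Z|\ge2x$, so $-f(x)\ge x^2$ for $x\ge0$. Also $-\EE f'(\sqrt vZ)=2\sqrt{2(v+\lambda^2)/\pi}$. Since $\lambda$ is arbitrary,
\[
\EE\Delta_s^2\le(2v\gamma+o(1))\sqrt s
\]
as $s\to\infty$, uniformly over schedules and pairs. Use (b) with a small $\varepsilon'$ in place of $\varepsilon$. For $s\le(1-\varepsilon')t$ it gives
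\[
\sum_{j<s}q_j\le\Big(\frac{2\gamma}{1-\varepsilon'}+o(1)\Big)\sqrt s .
\]
For $s'=\lfloor(1-\sqrt{\varepsilon'})s\rfloor$, part (a) gives $\sum_{j<s'}q_j\ge(2\gamma-o(1))\sqrt{s'}$. Subtract, and use that $q_j$ is nonincreasing:
\[
\sqrt s\,q_s\le\frac{2\gamma}{\sqrt{\varepsilon'}}\Big(\frac1{1-\varepsilon'}-\sqrt{1-\sqrt{\varepsilon'}}\Big)+o(1)=\gamma+O(\sqrt{\varepsilon'})+o(1).
\]
By monotonicity, a bound of the same form holds for $(1-\varepsilon')t<s\le t$. Taking $\varepsilon'$ small proves (c). \qed

\subsection{Proof of Lemma~\ref{lem:noise}}
Fix $k$ and write $\alpha=\alpha_k$, $x=\nu_{k-1}/\lambda$, $y=\nu_k/\lambda$ and $b=\lambda^2b_k/\theta^2$. Then
\[
y^2=(1-\alpha)^2x^2+\alpha^2/b .
\]
Let $\Psi(x)=\min\{2x-\frac23,\,x,\,3\}$. On $[0,\infty)$ it is nondecreasing with values in $[-\frac23,3]$. The lemma follows by summing over $k\in I$ the inequality
\[
\Theta\triangleq2\alpha\,(x\wedge3)+2b-3\alpha+\Psi(y)-\Psi(x)\ge0 .
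\]
To prove it we may assume $x\le3$, because replacing $x$ by $x\wedge3$ does not increase $y$ and leaves $\Psi(x)$ unchanged. There are four cases.

\smallskip\noindent\underline{\textsc{Case} $y\ge3$}. Using $\Psi(x)\le x$, we get $\Theta\ge\alpha x+(1-\alpha)(3-x)\ge0$.

\smallskip\noindent\underline{\textsc{Case} $y\le\frac23$}. Here $\Psi(y)=2y-\frac23$ and $y-(1-\alpha)x\ge\frac{\alpha^2}{2by}\ge\frac{3\alpha^2}{4b}$. Using $\Psi(x)\le2x-\frac23$, we get
\[
\Theta\ge\frac{3\alpha^2}{2b}+2b-3\alpha\ge(2\sqrt3-3)\,\alpha\ge0 .
\]

\noindent\underline{\textsc{Case} $\frac23<y<3$ and $\alpha\le\frac12$}. Here $\Psi(y)=y$. Put $z=\sqrt{\alpha/(2b)}$. Then $y^2\ge(1-2\alpha)x^2+2\alpha z^2$, so $y\ge(1-2\alpha)x+2\alpha z$ by concavity of the square root. Using $\Psi(x)\le x$, we get $\Theta\ge\alpha\,(2z+z^{-2}-3)\ge0$.

\smallskip\noindent\underline{\textsc{Case} $\frac23<y<3$ and $\alpha>\frac12$}. Average the bounds $\Psi(x)\le2x-\frac23$ and $\Psi(x)\le x$ with weights $2\alpha-1$ and $2-2\alpha$. This gives $\Psi(x)\le2\alpha x-\frac23(2\alpha-1)$. Since $\Psi(y)=y\ge\alpha/\sqrt b$,
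\[
\Theta\ge2b+\frac{\alpha}{\sqrt b}-\frac{5\alpha+2}{3}\ge3\Big(\frac{\alpha^2}{2}\Big)^{1/3}-\frac{5\alpha+2}{3}.
\]
The last expression is concave in $\alpha$. It vanishes at $\alpha=\frac12$, and it is positive at $\alpha=1$ because $\frac{27}2>\frac{343}{27}$. Hence it is nonnegative on $[\frac12,1]$. \qed

\end{document}
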